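\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The gain of transduction in sparse regression:\\ a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
A transductive predictor sees a whole batch of unlabeled points before labeling them, whereas an inductive predictor labels each point on its own. We determine how much the first can gain over the second in linear regression with $n$ labeled observations and $p$ covariates. For every design and every $\ell_1$ ball, we construct one estimator, independent of the unlabeled points, whose risk on every batch is within a factor $C\sqrt{n\log p}$ of the minimax risk for that batch. The same holds, with further logarithms, for $s$-sparse vectors under a restricted eigenvalue condition. Conversely, on Gaussian designs with $s\log p\asymp\sqrt n$, every inductive predictor loses a factor $c\sqrt n$, even if it is not linear in the new point. For polynomial-time predictors on $\ell_1$ balls the exponent $1/2$ becomes $2/3$. An explicit convex procedure attains this exponent, and no smaller one is possible under a hardness hypothesis on negatively spiked sparse PCA.
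\end{abstract}

\section{Introduction}

In many prediction tasks, all the points to be labeled are available before any prediction is made. Vapnik \cite{Vap} argued that one should then aim directly at these labels (transduction), instead of learning a general rule and applying it afterwards (induction). Alquier and Hebiri \cite{AH} brought this principle to high dimensional regression, and replaced the plug-in method by versions of the LASSO and of the Dantzig Selector that depend on the unlabeled points. Our purpose is to measure what the best transductive method can gain over the best inductive one in their model.

We observe
\[
Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),
\]
where $X$ is a fixed $n\times p$ matrix with columns $X_1,\ldots,X_p$. A known variance $\sigma^2$ reduces to this case by rescaling $Y$ and $\beta^*$. The vector $\beta^*$ belongs to a known set $\Theta$ containing $0$, mainly
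\[
B_1(R)=\{\beta:\|\beta\|_1\le R\}\qquad\text{or}\qquad B_0(s)=\{\beta:\|\beta\|_0\le s\}.
\]
The unlabeled points $z_1,\ldots,z_t$ are the rows of a $t\times p$ matrix $Z$. They are arbitrary, so that any covariate shift is allowed. For a matrix $A$ with $p$ columns, let
\[
\risk(A)=\inf_{\psi}\sup_{\beta\in\Theta}\E_\beta\|\psi(Y)-A\beta\|_2^2 .
\]
Thus $\risk(Z)$ is the risk of the best transductive method.

An \emph{inductive predictor} is a measurable function $f(Y,z)$. It may depend on $X$, $\Theta$ and $t$, but the label it gives to $z$ does not depend on the other unlabeled points. The \emph{gain of transduction} $G_t(X,\Theta)$ is the infimum of the numbers $G$ for which some inductive predictor satisfies
\begin{equation}\label{eq:gain}
\sup_{\beta\in\Theta}\E_\beta\sum_{i=1}^t\big(f(Y,z_i)-z_i\beta\big)^2\le G\,\risk(Z)\qquad\text{for all }Z\in\R^{t\times p}.
\end{equation}
An estimator $\hat\beta$ is \emph{$G$-universal} if $\sup_{\beta\in\Theta}\E_\beta\|A(\hat\beta-\beta)\|_2^2\le G\,\risk(A)$ for all $A$. The plug-in predictor $z\hat\beta$ then satisfies \eqref{eq:gain} for all $t$. Below, $c$ and $C$ are positive absolute constants that may change from line to line, a prime denotes transposition, and $\|\cdot\|_F$, $\|\cdot\|_{op}$ are the Frobenius and operator norms.

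The analyses of the Transductive LASSO in \cite{AH,BDGP} give upper bounds of the same order as those of the LASSO, with a different restricted eigenvalue constant. Tripuraneni and Mackey \cite{TM} show that debiasing in the direction of one test point can improve on the LASSO and on ridge regression. Their lower bounds concern these two estimators, and their predictors are inductive in the above sense, although not linear in $z$. Estimators designed for a given matrix $A$ are studied in \cite{JN18,JN20,LHL} for convex sets and in \cite{JN26} for sparse vectors. It is also known in nonparametric statistics that optimality for a global loss and optimality for linear functionals can conflict \cite{BR,CLZ}. To our knowledge the order of $G_t$ has not been determined. Classical two-point arguments \cite{Don} only give $G_t\le Cn$ in general, and $G_t\le Cs\log(2p)$ on $B_0(s)$.

We prove the following results.
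\begin{itemize}
\item For every design $X$ and every $R$, there is a $C\sqrt{n\log(2p)}$-universal estimator on $B_1(R)$. An analogous bound holds on the nonconvex set $B_0(s)$ under a restricted eigenvalue condition.
\item The order $\sqrt n$ is attained, against all inductive predictors. On Gaussian designs with $p\ge n^2$ and for large batches, the gain is $h\wedge(n/h)$ up to logarithms, where $h=s\log p$.
\item A $Cn^{2/3}\log^{1/3}(2p)$-universal estimator on $B_1(R)$ can be computed in polynomial time for every design. Under an average-case hardness hypothesis, no polynomial-time inductive predictor has a smaller exponent.
\end{itemize}
Only the last assertion is conditional.

Section~\ref{sec:def} introduces the estimators and Section~\ref{sec:results} states the results. Section~\ref{sec:conclusion} lists what remains open. The proofs are gathered in Section~\ref{sec:proofs}.

\section{Definition of the estimators}\label{sec:def}

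\subsection{Definitions}

To a $p\times p$ matrix $\Omega\succeq0$ we associate
\[
W=(I_n+X\Omega X')^{-1},\qquad D=W^{1/2}X,\qquad M=\Omega X'W .
\]
Both of our estimators add to a first stage $\tilde\beta$ a ridge regression of its residuals:
\begin{equation}\label{eq:est}
\hat\beta=\tilde\beta+M(Y-X\tilde\beta).
\end{equation}
Let $N$ be a norm on $\R^p$ with dual norm $N_*$, and let $\check\beta$ be a preliminary estimator. For $\Theta=B_1(R)$ we will take $N=\|\cdot\|_1/R$ and $\check\beta=0$. All minimizers are chosen measurably.

\begin{dfn}[The universal estimator]\label{dfn:univ}
Consider the compact convex sets
\begin{align*}
\mathcal E&=\{Q\succeq0:\ u'Qu\le N_*(u)^2\text{ for all }u\in\R^p\},\\
\mathcal F&=\{F\in\mathcal E:\ \tr(AFA')\le\sqrt n\,\risk(A)\text{ for all }A\}.
\end{align*}
Let $\Omega$ maximize $\log\det(I_n+X\Omega X')$ over $\mathcal F$. Let $\widehat{D\beta^*}$ be a minimax estimator of $D\beta^*$ (see Lemma~\ref{lem:minimax}), and let
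\[
\tilde\beta\in\arg\min_{\beta\in\R^p}\Big\{\|\widehat{D\beta^*}-D\beta\|_2+N(\beta-\check\beta)\Big\}.
\]
The estimator \eqref{eq:est} is then denoted by $\hat\beta^{U}$.
\end{dfn}

\begin{dfn}[The polynomial-time estimator]\label{dfn:poly}
Let $\Theta=B_1(R)$ and $\tau=(\log(2p)/n)^{1/3}$. Take $\Omega=\tau R^2\diag(q)$, where $q$ is a probability vector such that
\begin{equation}\label{eq:leverage}
\tau R^2X_j'WX_j\le2n,\qquad j=1,\ldots,p.
\end{equation}
Let $\tilde\beta\in B_1(R)$ minimize $\|W^{1/2}(Y-X\beta)\|_2^2$ over $B_1(R)$, up to an additive error $1$. The estimator \eqref{eq:est} is then denoted by $\hat\beta^{P}$.
\end{dfn}

\subsection{A discussion on the matrix $\Omega$}

When $\Omega$ is too small, $\hat\beta$ keeps the shrinkage bias of its first stage, and one well chosen test point detects it. When $\Omega$ is too large, $\hat\beta$ interpolates the data, and its variance is too large for a batch such as $Z=X$. The constraint defining $\mathcal F$ keeps the variance acceptable for all batches at once. The constraint defining $\mathcal E$ keeps the correction from enlarging the error in the norm $N$. The main step of the proof shows that a maximal $\Omega$ under these two constraints leaves an easy problem to the first stage.

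The form \eqref{eq:est} is that of the debiased LASSO \cite{ZZ,JM}. On $B_1(R)$, the first stage of $\hat\beta^U$ is a square-root version of the Transductive LASSO of \cite{AH}, with the artificial matrix $D$ in place of the unlabeled points. The estimator $\hat\beta^P$ is a constrained form of the lava estimator \cite{CHL}, with weights given by a regularized D-optimal design \cite{KW}. Our contribution lies in the choice of $\Omega$ and in the comparison with $\risk(A)$ for all $A$.

\section{Theoretical results}\label{sec:results}

\subsection{Assumptions}

Our general bound uses two assumptions, neither of which involves the unlabeled points.
\begin{description}
\item[Assumption ${\rm mod}(N)$:] for every matrix $A$ and every $b\in\R^p$,
\[
\|Ab\|_2\le\sqrt{\risk(A)}\,\big(\|Xb\|_2+N(b)\big).
\]
\item[Assumption ${\rm pre}(N,\kappa)$:] $\kappa\ge1$ and $\sup_{\beta\in\Theta}\E_\beta N(\check\beta-\beta)^2\le\kappa^2$.
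\end{description}
The first one says that no method can resolve a direction which is small both for the design and for $N$. It is verified in Section~\ref{sec:examples}.

Let $T\ge1$ be the Gaussian type~2 constant of $N_*$. This is the smallest number such that
\[
\E N_*\Big(\sum_ig_iu_i\Big)^2\le T^2\sum_iN_*(u_i)^2
\]
for all finite families $(u_i)$, the $g_i$ being independent standard Gaussian variables. For a Euclidean norm, $T=1$. For a multiple of the $\ell_1$ norm, $T^2\le4\log(2p)$, by the usual bound on the maximum of $p$ squared Gaussian variables.

\subsection{Main results}

\begin{thm}\label{thm:main}
Under Assumptions ${\rm mod}(N)$ and ${\rm pre}(N,\kappa)$, we have for every matrix $A$
\[
\sup_{\beta\in\Theta}\E_\beta\big\|A(\hat\beta^U-\beta)\big\|_2^2\le200\,\kappa\,(T\sqrt n+\kappa)\,\risk(A).
\]
\end{thm}

On an $\ell_1$ ball, nothing is required of the design.

\begin{cor}\label{cor:l1}
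For every $X$ and every $R>0$, there is a $C\sqrt{n\log(2p)}$-universal estimator on $B_1(R)$. In particular, for all $t$,
\[
G_t(X,B_1(R))\le C\sqrt{n\log(2p)} .
\]
On the unit ball of any norm $N$, there is a $400\,T\sqrt n$-universal estimator.
\end{cor}

For sparse vectors we use a condition that follows from the restricted eigenvalue condition of \cite{BRT}.

\begin{cor}\label{cor:l0}
Assume that $\|X_j\|_2^2\le n$ for all $j$ and that, for some $\phi\in(0,1]$, every $v\in B_0(2s)$ satisfies $\phi\,n\|v\|_1^2\le s\|Xv\|_2^2$. Then there is a $G$-universal estimator on $B_0(s)$ with
\[
G=C\min\Big\{s\log(2p),\ \sqrt{n/\phi}\,\log(2s)\log(2p)\Big\}.
\]
\end{cor}

The next result shows that the power of $n$ cannot be lowered, already on the most familiar designs.

\begin{thm}\label{thm:random}
Let the entries of $X$ be independent standard Gaussian variables, or independent random signs. Assume that $n\ge2$, $p\ge n^2$ and $h:=s\log p\le cn$. Let $\Theta$ be either $B_0(s)$ or $B_1(s\sqrt{\log(p)/n})$, and let $\eta\in(0,1)$. With probability at least $1-\eta-Ce^{-cn}$, we have for all $t\ge1$
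\[
c\,\eta\,(t\wedge h)\Big(1\wedge\frac n{h^2}\Big)\ \le\ G_t(X,\Theta)\ \le\ C\min\Big\{t,\ h,\ \frac nh\log^4p\Big\}.
\]
\end{thm}

Fix $\eta$. For $h\le\sqrt n$ the gain is of exact order $t\wedge h$. It grows linearly with the size of the batch and then saturates. For $h\ge\sqrt n$ and $t\ge h$, it is $n/h$ up to logarithms, and this is achieved by making a sparse estimator interpolate the labels. At $h\asymp\sqrt n$ the gain is of order $\sqrt n$, so Corollary~\ref{cor:l1} is sharp up to $\sqrt{\log p}$.

The batches used in the lower bound are simple. Their points are independent Gaussian vectors with covariance $X'X/n$ and a possibly nonzero mean. When $t\ge h\asymp\sqrt n$, transduction has a mean squared error $O(n^{-1/2})$ per point under these mean shifts, while the worst-case error of any inductive predictor stays above a constant.

In \cite{AH}, the matrix $Z$ also contains the labeled rows. Universal estimators cover this case. Our lower bounds persist as well, since the unlabeled rows may be multiplied by a large constant.

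\subsection{Examples of parameter sets}\label{sec:examples}

\begin{thm}\label{thm:mod}
\begin{enumerate}
\item[i)] If $\Theta$ is the unit ball of $N$, then ${\rm mod}(N)$ holds for every $X$.
\item[ii)] If $\Theta=B_0(s)$, then ${\rm mod}(N)$ holds for every $X\ne0$ with
\[
N(b)=\frac{5\lceil\log_2(2s)\rceil\max_j\|X_j\|_2}{s}\,\|b\|_1 .
\]
\item[iii)] If $\Theta=B_0(s)$ and $\risk(A)<\infty$, then $\|Av\|_2\le4\sqrt{\risk(A)}\,\|Xv\|_2$ for all $v\in B_0(2s)$.
\end{enumerate}
\end{thm}

Statements i) and iii) are forms of the classical lower bound by the modulus of continuity \cite{Don}. Statement ii) also applies to dense vectors $b$, which are not differences of elements of $\Theta$. We need this because the correction in \eqref{eq:est} is dense. The proof borrows the idea of moment matching \cite{LNS}. Related lower bounds for linear functionals of sparse vectors were proved for the sequence model in \cite{CCT} and for random designs in \cite{CG,XH}.

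\subsection{Polynomial-time predictors}

The estimator $\hat\beta^U$ is defined through minimax risks and does not come with an algorithm. The estimator $\hat\beta^P$ does.

\begin{thm}\label{thm:poly}
Assume that $\log(2p)\le n$. For every $X$ and $R>0$, the estimator $\hat\beta^P$ can be computed in polynomial time and is $Cn^{2/3}\log^{1/3}(2p)$-universal on $B_1(R)$.
\end{thm}

The matching lower bound rests on the following hypothesis. As usual for Gaussian problems, algorithms may compute with real numbers and draw Gaussian variables.
\begin{description}
\item[Hypothesis NS.] Let $d=n^2$ and $k=\lceil n^{2/3}\rceil$. Under $H_0$, the $n\times d$ matrix $\Xi$ has independent standard Gaussian entries. Under $H_1$, a set $S\subset\{1,\ldots,d\}$ of size $k$ is drawn uniformly, and the rows of $\Xi$ are independent with law
\[
\mathcal N\big(0,\ I_d-(1-n^{-2})\one_S\one_S'/k\big).
\]
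No randomized polynomial-time test $\Psi$ satisfies $\liminf_n\{\mathbb P_{H_1}(\Psi=1)-\mathbb P_{H_0}(\Psi=1)\}>0$.
\end{description}
This is negatively spiked sparse PCA \cite{BB}, in the near-critical regime with $n\ll k^2$ that was used for sparse regression in \cite{KKMR,BDT}. Our spike has equal signs, which makes the hypothesis formally stronger than its version with random signs.

The usual low-degree evidence still applies. By the formula of \cite{BKW} for spiked Wishart models, the projection of the likelihood ratio on polynomials of degree $\Delta$ has squared norm at most
\[
\sum_{0\le l\le\Delta/2}\binom{n/2+l-1}{l}\,\E\Big(\frac{|S\cap\bar S|}{k}\Big)^{2l}\le\sum_{0\le l\le\Delta/2}\Big(\frac{n\Delta^2}{k^2}\Big)^l,
\]
where $\bar S$ is an independent copy of $S$. We used that the factorial moments of $|S\cap\bar S|$ are at most $1$. This bound is $1+o(1)$ for $\Delta=o(n^{1/6})$.

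\begin{thm}\label{thm:hard}
Let $\delta,K>0$. Under Hypothesis NS, no randomized polynomial-time algorithm $f(X,R,Y,z)$ satisfies \eqref{eq:gain} with $\Theta=B_1(R)$, $t=n$ and $G=Kn^{2/3-\delta}\log^K(2p)$ for all $X$ and $R$.
\end{thm}

\section{Conclusion}\label{sec:conclusion}

In regression on an $\ell_1$ ball, knowing the unlabeled points can divide the minimax risk by $\sqrt n$, and never by more, up to a factor $\sqrt{\log p}$. The same law holds up to logarithms for sparse vectors under a restricted eigenvalue condition. Under Hypothesis NS, an inductive predictor on $\ell_1$ balls that must also run in polynomial time loses $n^{2/3}$ instead.

We do not know the exact logarithmic factors, nor whether the condition on the design can be removed from Corollary~\ref{cor:l0}. Our estimators also use the noise level and the value of $R$ or $s$, and we have not studied adaptation to these quantities.

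\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

The first lemma is the classical minimax theorem, in the form that we need.

\begin{lem}\label{lem:minimax}
If $\risk(A)<\infty$, then $\risk(A)$ is attained by an estimator and equals the supremum of the Bayes risks over finitely supported priors on $\Theta$.
\end{lem}

\begin{proof}
Call this supremum $r^2$, so that $r^2\le\risk(A)$. View estimators as elements of $L^2(\mathbb P_0)$. The risk at any $\beta$ is convex and, by Fatou's lemma, lower semicontinuous. Its sublevel sets are therefore weakly closed, and those of the risk at $0$ are weakly compact. For a finite set $\Theta_0\subset\Theta$ and $\delta>0$, the separating hyperplane theorem gives an estimator with risk at most $r^2+\delta$ on $\Theta_0$. By the finite intersection property, some estimator has risk at most $r^2$ on $\Theta$.
\end{proof}

\begin{lem}\label{lem:cube}
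If $B$ is a $p\times k$ matrix with $B[-1,1]^k\subset\Theta$, then $\|AB\|_F^2\le(\|XB\|_{op}^2+\pi^2)\,\risk(A)$.
\end{lem}

\begin{proof}
Let $\beta=B\theta$, where the coordinates of $\theta$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. By the van Trees inequality \cite{GL}, the error covariance of the posterior mean of $\theta$ dominates $(B'X'XB+\pi^2I_k)^{-1}$. Multiply by $AB$ and $(AB)'$ and take the trace.
\end{proof}

\begin{lem}\label{lem:dec}
Assume ${\rm mod}(N)$, and let $\Omega\in\tau\mathcal E$ with $0<\tau\le1$. Then $N(Mx)\le\sqrt\tau\,\|W^{1/2}x\|_2$ for all $x\in\R^n$. If $Y=X\beta+\varepsilon$ and $v=\tilde\beta-\beta$, the estimator \eqref{eq:est} satisfies
\[
\|A(\hat\beta-\beta)\|_2\le\sqrt{\risk(A)}\,\big(2\|Dv\|_2+N(v)\big)+\|AM\varepsilon\|_2 .
\]
\end{lem}

\begin{proof}
We have $XM=I_n-W$ and $WX\Omega X'W=W-W^2\preceq W$. If $N_*(u)\le1$, the Cauchy--Schwarz inequality gives
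\[
(u'Mx)^2\le(u'\Omega u)(x'WX\Omega X'Wx)\le\tau\,x'Wx,
\]
which is the first claim. Next, $\hat\beta-\beta=b+M\varepsilon$ with $b=v-MXv$. We have $\|Xb\|_2=\|WXv\|_2\le\|Dv\|_2$ and $N(b)\le N(v)+\|Dv\|_2$. It remains to apply ${\rm mod}(N)$ to $b$.
\end{proof}

We also use the standard bounds on the error $v$ of the least squares estimator over $\Theta$, which follow from $\|Xv\|_2^2\le2\varepsilon'Xv$:
\begin{equation}\label{eq:ls}
\E\|Xv\|_2^2\le
\begin{cases}
C\min\{n,\ s\log(2p)\}&\text{if }\Theta=B_0(s),\\
CR\max_j\|X_j\|_2\sqrt{\log(2p)}&\text{if }\Theta=B_1(R).
\end{cases}
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

The next lemma is the main step. It combines the optimality condition of D-optimal design \cite{KW} with a factorization argument in the spirit of Maurey \cite{Mau}.

\begin{lem}\label{lem:key}
Under ${\rm pre}(N,\kappa)$, the matrix $D$ of Definition~\ref{dfn:univ} satisfies $\risk(D)\le5\kappa T\sqrt n$.
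\end{lem}

\begin{proof}
Differentiating $\log\det$ along the segment from $\Omega$ to $F\in\mathcal F$ gives
\begin{equation}\label{eq:opt}
\tr(DFD')=\tr(WXFX')\le\tr(WX\Omega X')=\tr(I_n-W)\le n .
\end{equation}
Draw $\beta$ from a finitely supported prior on $\Theta$. Put $e=\beta-\E[\beta|Y]$, $\Sigma=\E ee'$ and $r^2=\tr(D\Sigma D')$. By Lemma~\ref{lem:minimax} it is enough to bound $r^2$. We use three properties of $e$:
\begin{equation}\label{eq:three}
\tr(A\Sigma A')\le\risk(A)\ \text{ for all }A,\qquad \E N(e)^2\le4\kappa^2,\qquad \Sigma X'=-\E\,e\varepsilon' .
\end{equation}
The first compares a Bayes risk with the minimax risk. The second follows from $e=(\beta-\check\beta)-\E[\beta-\check\beta|Y]$ and Jensen's inequality. The third holds because $Xe+\varepsilon$ is a function of $Y$ and $\E[e|Y]=0$.

\emph{Step 1: a decomposition of $D$.} For $Q\in\mathcal E$, define a matrix $F\succeq0$ by the quadratic form
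\[
x'Fx=\min_{u\in\R^p}\big\{\sqrt n\,(x-u)'\Sigma(x-u)+u'Qu\big\}.
\]
The choices $u=0$ and $u=x$ give $F\preceq\sqrt n\,\Sigma$ and $F\preceq Q$. Hence $F\in\mathcal F$ by \eqref{eq:three}. Summing over the rows $x'$ of $D$ and using \eqref{eq:opt}, we obtain
\[
\min_{U\in\R^{n\times p}}\big\{\sqrt n\,\tr\big((D-U)\Sigma(D-U)'\big)+\tr(UQU')\big\}\le n .
\]
The expression in braces is convex in $U$ and affine in $Q$, and $\mathcal E$ is compact and convex. Fix $m>n$. Sion's minimax theorem provides a single $U$ such that
\begin{equation}\label{eq:U}
\tr\big((D-U)\Sigma(D-U)'\big)\le m/\sqrt n,\qquad\max_{Q\in\mathcal E}\tr(UQU')\le m .
\end{equation}

\emph{Step 2: a Gaussian bound for $U$.} We claim that $U'U\preceq\sum_iu_iu_i'$ for a finite family with $\sum_iN_*(u_i)^2\le m$. Otherwise $U'U$ lies outside the closed convex set
\[
m\,{\rm conv}\{uu':N_*(u)\le1\}-\{P:P\succeq0\},
\]
and a symmetric matrix $Q\neq0$ strictly separates it from this set. Necessarily $Q\succeq0$. After normalizing so that $\max_{N_*(u)\le1}u'Qu=1$, we get $Q\in\mathcal E$ and $\tr(UQU')>m$. This contradicts \eqref{eq:U} and proves the claim.

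The Gaussian vector $U'W^{1/2}\varepsilon$ has covariance $U'WU\preceq\sum_iu_iu_i'$. Adding an independent centered Gaussian vector and using Jensen's inequality gives
\[
\E N_*(U'W^{1/2}\varepsilon)^2\le\E N_*\Big(\sum_ig_iu_i\Big)^2\le T^2m .
\]

\emph{Step 3: conclusion.} By \eqref{eq:three} and Step 2,
\[
\tr(U\Sigma D')=-\E\big[(U'W^{1/2}\varepsilon)'e\big]\le2\kappa T\sqrt m .
\]
By \eqref{eq:U} and the Cauchy--Schwarz inequality, $\tr((D-U)\Sigma D')\le\frac12(r^2+m/\sqrt n)$. The two left-hand sides add up to $r^2$, so $r^2\le m/\sqrt n+4\kappa T\sqrt m$. Let $m$ decrease to $n$ and use $\kappa T\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\beta\in\Theta$ and let $v=\tilde\beta-\beta$. The definition of $\tilde\beta$ and the triangle inequality give
\[
\|Dv\|_2+N(v)\le2\big(\|\widehat{D\beta^*}-D\beta\|_2+N(\check\beta-\beta)\big).
\]
By Lemma~\ref{lem:key}, the $L^2$ norm of $2\|Dv\|_2+N(v)$ is thus at most $4(5\kappa T\sqrt n)^{1/2}+4\kappa$. For the noise term, write $H=X\Omega^{1/2}$. Since $x/(1+x)^2\le1/4$ for $x\ge0$,
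\[
MM'=\Omega^{1/2}H'(I_n+HH')^{-2}H\,\Omega^{1/2}\preceq\Omega/4 .
\]
As $\Omega\in\mathcal F$, this yields $\E\|AM\varepsilon\|_2^2\le\sqrt n\,\risk(A)/4$. By Lemma~\ref{lem:dec} with $\tau=1$, the risk is at most
\[
\Big(4(5\kappa T\sqrt n)^{1/2}+4\kappa+\tfrac12n^{1/4}\Big)^2\risk(A)\le200\,\kappa\,(T\sqrt n+\kappa)\,\risk(A).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:mod} and of the corollaries}

\begin{proof}[Proof of Theorem \ref{thm:mod}]
Since $\risk(u'A)\le\risk(A)$ for unit vectors $u$, we may assume that $A$ is a single row $z$. Let $\psi$ be an estimator of $z\beta$ with risk at most $r^2$ on $\Theta$. Define the smooth functions
\[
\Phi(\theta)=\E\psi(\theta+\varepsilon),\qquad\varphi(\beta)=\Phi(X\beta)-z\beta .
\]
Then $|\varphi|\le r$ on $\Theta$. Let $H_k$ be the monic Hermite polynomial of degree $k\ge1$. It has mean $0$ and variance $k!$ under the standard Gaussian law. For $\beta\in\Theta$ and $x\neq0$, the derivatives of $\Phi$ in the direction $x$ therefore satisfy
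\begin{equation}\label{eq:deriv}
|\partial_x^k\Phi(X\beta)|=\|x\|_2^k\,\big|\E_\beta\big[(\psi(Y)-z\beta)H_k(x'\varepsilon/\|x\|_2)\big]\big|\le r\sqrt{k!}\,\|x\|_2^k .
\end{equation}

i) Let $N(b)=1$. Integrating \eqref{eq:deriv} with $k=1$ along $[-b,b]$ gives $|\Phi(Xb)-\Phi(-Xb)|\le2r\|Xb\|_2$. Hence $|zb|\le r(\|Xb\|_2+1)$, and the claim follows by homogeneity.

iii) Write $v=\beta_1-\beta_2$ with $\beta_1,\beta_2\in B_0(s)$, and suppose that $\|Xv\|_2\le1$. The $\chi^2$ divergence between $\mathbb P_{\beta_1}$ and $\mathbb P_{\beta_2}$ is at most $e-1$. Thus $|\Phi(X\beta_1)-\Phi(X\beta_2)|\le r\sqrt{e-1}$ and $|zv|\le4r$. We conclude by homogeneity.

ii) Since $B_0(s)$ is a cone, we may rescale so that $\max_j\|X_j\|_2=1$. Let $L=\lceil\log_2(2s)\rceil$ and $\delta=L^{-1/2}$. Fix $\beta\in B_0(s-1)$ and a canonical basis vector $e_j$, and put $g(x)=\varphi(\beta+xe_j)$. By \eqref{eq:deriv}, $|g^{(2L+1)}|\le r\sqrt{(2L+1)!}$ on $\R$.

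The Lagrange interpolant of $g$ at the nodes $l\delta$, $|l|\le L$, has derivative at $0$ equal to
\[
\sum_{0<|l|\le L}c_l\,g(l\delta),\qquad c_l=\frac{(-1)^{l+1}(L!)^2}{\delta\,l\,(L-l)!\,(L+l)!}.
\]
By the remainder formula at a node and the inequality $(2L+1)!\ge4^L(L!)^2$, this sum differs from $g'(0)$ by at most
\[
\frac{r\,(L!)^2\delta^{2L}}{\sqrt{(2L+1)!}}\le\frac{r\,L!}{2^LL^L}\le\frac rs .
\]
We have $c_{-l}=-c_l$ and $\Lambda:=\sum_{l=1}^L|c_l|\le\sqrt L\sum_{l=1}^Ll^{-1}\le2L$. Let $U$ take the value $l\delta$ with probability $\max(c_l,0)/\Lambda$. The sum above is then $\Lambda\,\E[g(U)-g(-U)]$.

Now let $\|b\|_1=1$. Draw $J$ independently of $U$ with $\mathbb P(J=j)=|b_j|$, and set $V=U\,{\rm sign}(b_J)\,e_J$. Averaging over $J$, we obtain for every $\beta\in B_0(s-1)$
\[
\big|b'\nabla\varphi(\beta)-\Lambda\,\E[\varphi(\beta+V)-\varphi(\beta-V)]\big|\le r/s .
\]
Take independent copies $V_1,\ldots,V_s$ of $V$, and put $\beta_i=\sum_{l<i}V_l-\sum_{l>i}V_l$. The vector $\beta_i$ lies in $B_0(s-1)$ and is independent of $V_i$. Moreover $\beta_i+V_i=\beta_{i+1}-V_{i+1}$. The sum over $i$ of $\varphi(\beta_i+V_i)-\varphi(\beta_i-V_i)$ therefore telescopes, and its absolute value is at most $2r$. Hence
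\[
\Big|\frac1s\sum_{i=1}^s\E\,b'\nabla\varphi(\beta_i)\Big|\le\frac{(2\Lambda+1)r}s\le\frac{5Lr}s .
\]
Finally, $|b'\nabla\varphi(\beta_i)+zb|=|\partial_{Xb}\Phi(X\beta_i)|\le r\|Xb\|_2$ by \eqref{eq:deriv}. Thus $|zb|\le r(\|Xb\|_2+5L/s)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:l1}]
On the unit ball of $N$, the estimator $\check\beta=0$ satisfies ${\rm pre}(N,1)$. Apply Theorem~\ref{thm:mod}~i) and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:l0}]
Let $\check\beta$ be the least squares estimator over $B_0(s)$. By Theorem~\ref{thm:mod}~iii) and \eqref{eq:ls}, it is $C\min\{n,s\log(2p)\}$-universal. Take the norm $N$ of Theorem~\ref{thm:mod}~ii). The condition on $X$ and \eqref{eq:ls} give ${\rm pre}(N,\kappa)$ with $\kappa=C\log(2s)\sqrt{\log(2p)/\phi}$. If $\kappa\le\sqrt n$, Theorem~\ref{thm:main} gives the factor $C\kappa\sqrt{n\log(2p)}$. If $\kappa>\sqrt n$, this factor is already achieved by $\check\beta$.
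\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

Replace $X$ by $X/\sqrt n$ and $\beta$ by $\sqrt n\beta$. This leaves $G_t$ unchanged, and the $\ell_1$ radius becomes $R=s\sqrt{\log p}$, so that $R^2=sh$. By the standard bounds on sub-Gaussian matrices \cite{Ver}, with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:rip}
\tfrac12\|v\|_2^2\le\|Xv\|_2^2\le2\|v\|_2^2\quad\text{for all }v\in B_0(2s),\qquad XX'\succeq\frac p{4n}I_n .
\end{equation}
Let $\check\beta$ be the least squares estimator over $\Theta$ and $v=\check\beta-\beta$. Under \eqref{eq:rip}, the bounds \eqref{eq:ls} give for both parameter sets
\begin{equation}\label{eq:nu}
\sup_{\beta\in\Theta}\E_\beta\,\nu(v)^2\le C,\qquad\text{where }\ \nu(v)=\max\big\{\|Xv\|_2/\sqrt h,\ \|v\|_1/R\big\}.
\end{equation}

\begin{proof}[Proof of the upper bound]
By Theorem~\ref{thm:mod}~i), iii) and \eqref{eq:nu}, $\check\beta$ is $Ch$-universal.

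Next, label each point $z$ by an estimator of risk at most $4\risk(z)$. Since $\risk(z_i)\le\risk(Z)$, this gives $G_t\le4t$. The choice can be made measurable in $z$, because $\sqrt{\risk(z)}$ is a norm. Indeed, take the first $\bar z$ of a fixed dense sequence that is close enough to $z\neq0$, and add $(z-\bar z)\check\beta$ to a minimax estimator of $\bar z\beta$.

Finally, let $X^+=X'(XX')^{-1}$ and consider the interpolating estimator $\check\beta+X^+(Y-X\check\beta)$. Its error is $b+X^+\varepsilon$, where $b=v-X^+Xv$. We have $Xb=0$, and $\|b\|_1\le\|v\|_1+2\sqrt n\|Xv\|_2$ by \eqref{eq:rip}. Hence $\E\|b\|_1^2\le Cnh$, and Theorem~\ref{thm:mod}~i), ii) give
\[
\E\|Ab\|_2^2\le C(n/s)\log^3(p)\,\risk(A).
\]
Apply Lemma~\ref{lem:cube} to the unit cube on the coordinates of the $s$ largest columns of $A$. This gives $(s/p)\|A\|_F^2\le C\risk(A)$, whence
\[
\E\|AX^+\varepsilon\|_2^2\le(4n/p)\|A\|_F^2\le C(n/s)\,\risk(A).
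\]
It remains to note that $n/s=(n/h)\log p$.
\end{proof}

\begin{proof}[Proof of the lower bound]
We apply the second moment method (see \cite{ITV}) and a constrained risk argument \cite{BL} to the pair formed by the labels and one unlabeled point.

\emph{Step 1: two models.} Put $k=s\wedge\lfloor\sqrt n\rfloor$, $\lambda=(h\wedge\sqrt n)/8$ and $\mu^2=\lambda/k$. Then $\mu^2\le\frac14\log p$. Fix $k$ disjoint blocks of $\lfloor p/k\rfloor$ coordinates. Let $u$ have one nonzero entry in each block, equal to $\pm\mu$, with independent uniform positions and signs. Then $u\in\Theta$ and $\|u\|_2^2=\lambda$.

In model $0$ we set $\beta=0$, and in model $1$ we set $\beta=u$. In both models the unlabeled points are
\[
z_i=w_i'X,\qquad w_i=X\beta+g_i,\qquad i=1,\ldots,t,
\]
where the $g_i$ are independent $\mathcal N(0,I_n)$ vectors, independent of $(\beta,\varepsilon)$.

\emph{Step 2: one point does not separate the models.} Given $X$, the likelihood ratio of $(Y,w_1)$ has second moment $I(X)=\E_{u,\bar u}\exp(2u'X'X\bar u)$ under model $0$, where $\bar u$ is an independent copy of $u$. We bound its mean over $X$.

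For fixed $u,\bar u$, the exponent is a sum of $n$ independent copies of $2\xi\bar\xi/n$. Here $\xi$ and $\bar\xi$ are sub-Gaussian with variance proxy $\lambda\le n/8$, and $\E\xi\bar\xi=u'\bar u$. From $e^x\le1+x+\frac12x^2e^{|x|}$ and the Cauchy--Schwarz inequality,
\[
\E e^{2\xi\bar\xi/n}\le1+\frac{2u'\bar u}n+\frac2{n^2}\E\big[\xi^2\bar\xi^2e^{(\xi^2+\bar\xi^2)/n}\big]\le1+\frac{2u'\bar u}n+\frac{C\lambda^2}{n^2}.
\]
Since $\lambda^2\le n$ and $k^2\le n\le\sqrt p$, it follows that
\[
\E I(X)\le C\,\E e^{2u'\bar u}=C\Big(1+\frac{\cosh(2\mu^2)-1}{\lfloor p/k\rfloor}\Big)^k\le Ce^{2k^2/\sqrt p}\le Ce^2 .
\]
By Markov's inequality, $I(X)\le C/\eta$ with probability at least $1-\eta$. Fix a design satisfying this bound and \eqref{eq:rip}.

\emph{Step 3: the transductive risk.} Let $\Gamma$ be the $t\times n$ matrix with rows $g_i'$. The batch is $Z=\Gamma X+\one\theta'X$, with $\theta=0$ or $\theta=Xu$. For a fixed batch of this form, the estimator $\Gamma X\check\beta+\one\theta'Y$ has error $\Gamma Xv+\one\theta'\varepsilon$, whatever the parameter. By \eqref{eq:nu},
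\[
\risk(Z)\le C\sup_{\nu(x)\le1}\|\Gamma Xx\|_2^2+4t\lambda .
\]
The set $\{Xx:\nu(x)\le1\}$ has radius at most $\sqrt h$ and Gaussian width at most $CR\sqrt{\log p}=Ch$. Chevet's inequality \cite{Ver} bounds the mean of $\sup_{\nu(x)\le1}\|\Gamma Xx\|_2$ by $\sqrt{th}+Ch$, and the Gaussian Poincar\'e inequality bounds its variance by $h$. Hence $\E\risk(Z)\le C(th+h^2)$ in both models.

\emph{Step 4: conclusion.} Let $f$ satisfy \eqref{eq:gain}, and let $\rho_j^2$ be the mean of $(f(Y,z_1)-z_1\beta)^2$ in model $j$. Apply \eqref{eq:gain} conditionally on $(\beta,Z)$. As the rows are exchangeable, we get $\rho_0^2,\rho_1^2\le CGh(1+h/t)$.

In model $1$, the mean of $z_1\beta$ is $\E\|Xu\|_2^2\ge\lambda/2$. The mean of $f(Y,z_1)$ in this model is at most $\sqrt{I(X)}\,\rho_0$, by the Cauchy--Schwarz inequality. Thus $\lambda/2\le\rho_1+\sqrt{I(X)}\,\rho_0$, and
\[
G\ge c\,\eta\,\frac{h^2\wedge n}{h(1+h/t)}\ge\frac{c\,\eta}2\,(t\wedge h)\Big(1\wedge\frac n{h^2}\Big).\qedhere
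\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:poly} and \ref{thm:hard}}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
By rescaling, assume that $R=1$. To compute $q$, start from the uniform weights. Whenever \eqref{eq:leverage} fails at some $j$, replace $q$ by $(2nq+e_j)/(2n+1)$. The new matrix $W^{-1}$ dominates $\frac{2n}{2n+1}\big(W^{-1}+\frac{\tau}{2n}X_jX_j'\big)$, so its log-determinant increases by at least $\log2-1/2$. This log-determinant always lies between $0$ and $n\log(1+\tau\max_j\|X_j\|_2^2)$. The number of steps is therefore polynomial. The first stage is then a convex quadratic program.

Let $N=\|\cdot\|_1$, so that $\Omega\in\tau\mathcal E$ with $\tau\le1$. The error $v=\tilde\beta-\beta$ satisfies $N(v)\le2$ and
\[
\|Dv\|_2^2\le2\varepsilon'WXv+1\le4\|X'W\varepsilon\|_\infty+1 .
\]
By \eqref{eq:leverage}, $\|WX_j\|_2^2\le2n/\tau$. Hence $\E\|Dv\|_2^2\le C\sqrt{n\log(2p)/\tau}$.

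By Lemma~\ref{lem:dec}, the matrix $B=M/\sqrt{\tau n}$ maps $[-1,1]^n$ into $B_1(1)$. Since $\|XM\|_{op}\le1$, Lemma~\ref{lem:cube} gives $\|AM\|_F^2\le(1+\pi^2\tau n)\risk(A)$. By Lemma~\ref{lem:dec} again, $\hat\beta^P$ is $G$-universal with
\[
G=C\big(1+\tau n+\sqrt{n\log(2p)/\tau}\big)\le Cn^{2/3}\log^{1/3}(2p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Suppose that such an algorithm $f$ exists. From $\Xi$ we build a regression problem with $2n$ observations and $p=d^3=n^6$ covariates, for which $G=o(n^{2/3}/\log p)$. The construction contains a secret sign. We show that $f$ recovers this sign under $H_1$, and that the sign is statistically hidden under $H_0$.

\emph{Step 1: the test.} Draw a uniform sign $\zeta$, and put
\[
a_1=n^{-1/2},\qquad a_2=1/(2k),\qquad\gamma=(\zeta a_1,a_2)' .
\]
Note that $k\|\gamma\|_2^2\to0$ and $n\|\gamma\|_2^2\to1$. Draw $y,w\in\R^n$ with independent pairs $(y_i,w_i)$ of law $\mathcal N(0,(I_2-k\gamma\gamma')^{-1})$. Set $\mu=\zeta a_1y+a_2w$. Then $\|\mu\|_2^2\to1$ in probability.

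Draw two standard Gaussian $n\times p$ matrices $X^{(1)},X^{(2)}$, and divide the coordinates into $d$ blocks of size $d^2$. In each block $j$, choose a uniform position $I_j$. Replace column $I_j$ of $X^{(1)}$ by column $j$ of $\Xi$, and add $\mu$ to column $I_j$ of $X^{(2)}$. With an independent $\varepsilon^{(1)}\sim\mathcal N(0,I_n)$, put
\[
X=\begin{pmatrix}n^{1/3}X^{(1)}\\X^{(2)}\end{pmatrix},\qquad Y=\begin{pmatrix}\varepsilon^{(1)}\\y\end{pmatrix},\qquad z=w'X^{(2)},\qquad R=a_1k .
\]
The test returns $\Psi=1$ if $\zeta f(X,R,Y,z)>0$.

\emph{Step 2: the blocks outside $S$.} Put $S=\emptyset$ under $H_0$. Consider the modified experiment in which $\mu$ is added only in the blocks $j\in S$. Condition on $(\zeta,y,w,S)$ and on the contents of these blocks. For $j\notin S$, block $j$ of $X^{(1)}$ is standard Gaussian and independent of $I_j$. The $\chi^2$ divergence of the original law of $X$ from the modified one is therefore
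\[
\Big(1+\frac{e^{\|\mu\|_2^2}-1}{d^2}\Big)^{d-|S|}-1,
\]
which is $o(1)$ when $\|\mu\|_2^2\le2$. So the modification changes $\mathbb P(\Psi=1)$ by $o(1)$ under both hypotheses, and we work with the modified experiment.

\emph{Step 3: the null hypothesis.} Under $H_0$, $(X,\varepsilon^{(1)})$ is independent of $(\zeta,y,w)$. The Kullback--Leibler divergence between the laws of $(y,w)$ for $\zeta=1$ and $\zeta=-1$ is
\[
\frac{2n(ka_1a_2)^2}{1-k\|\gamma\|_2^2}=\frac12+o(1).
\]
By Pinsker's inequality their total variation distance is at most $1/2+o(1)$. Hence $\mathbb P_{H_0}(\Psi=1)\le3/4+o(1)$.

\emph{Step 4: under $H_1$ the data follow the linear model.} Identify $S$ with $\{I_j:j\in S\}$, and condition on this set and on $\zeta$. Put
\[
u=\one_S/\sqrt k,\qquad\theta=X^{(2)}\one_S,\qquad\beta^*=\zeta a_1\one_S\in B_1(R).
\]
Given $X^{(2)}$, the pairs $\omega=(y_i,w_i)'$ are independent, with density proportional to
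\[
\exp\Big(-\frac12\omega'(I_2-k\gamma\gamma')\omega-\frac12\sum_{j\in S}(X^{(2)}_{ij}-\gamma'\omega)^2\Big)\ \propto\ \exp\Big(-\frac12\|\omega-\theta_i\gamma\|_2^2\Big).
\]
In other words,
\[
y=X^{(2)}\beta^*+\varepsilon^{(2)},\qquad w=a_2\theta+g,
\]
where $\varepsilon^{(2)}$ and $g$ are independent standard Gaussian vectors, independent of $X$. Moreover $\E\|n^{1/3}X^{(1)}\beta^*\|_2^2=kn^{-4/3}\to0$. At a further cost $o(1)$ in total variation, we may thus assume that $Y=X\beta^*+\varepsilon$, with $\varepsilon\sim\mathcal N(0,I_{2n})$ independent of $(X,g)$.

\emph{Step 5: the minimax risk of $X^{(2)}\beta$.} The rows of $X^{(1)}$ have covariance $I_p-(1-n^{-2})uu'$, and those of $X^{(2)}$ have covariance $I_p+o(1)uu'$. On $u^\perp$, both act as standard Gaussian matrices. With probability tending to one, a standard Gaussian $n\times p$ matrix $H$ satisfies for all $x$
\[
c\sqrt n\|x\|_2-C\sqrt{\log p}\,\|x\|_1\le\|Hx\|_2\le C\sqrt n\|x\|_2+C\sqrt{\log p}\,\|x\|_1 .
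\]
This follows from the restricted isometry property of order $cn/\log p$, by splitting $x$ into blocks of decreasing magnitude. Therefore, with probability tending to one,
\begin{equation}\label{eq:compare}
\|X^{(2)}x\|_2\le C\big(\|X^{(1)}x\|_2+\sqrt{\log p}\,\|x\|_1\big)\qquad\text{for all }x\perp u,
\end{equation}
and also $\max_j\|X_j^{(1)}\|_2\le2\sqrt n$, $\|X^{(1)}u\|_2\le1$ and $nk/2\le\|\theta\|_2^2\le2nk$. Fix such a design.

For an arbitrary parameter $\beta\in B_1(R)$, let $\check\beta$ be the least squares estimator over $B_1(R)$ based on the first $n$ observations, and let $v=\check\beta-\beta$. Since $R\le2n^{1/6}$, \eqref{eq:ls} gives $\E\|X^{(1)}v\|_2^2\le Cn^{1/3}\sqrt{\log p}$. The vector $v_\perp=v-(u'v)u$ satisfies $\|v_\perp\|_1\le4R$ and $\|X^{(1)}v_\perp\|_2\le\|X^{(1)}v\|_2+2R$. By \eqref{eq:compare},
\[
\E\|X^{(2)}v_\perp\|_2^2\le Cn^{1/3}\log p .
\]
Let $P$ be the orthogonal projector on the line spanned by $\theta=\sqrt k\,X^{(2)}u$. The estimator $Py+(I_n-P)X^{(2)}\check\beta$ of $X^{(2)}\beta$ has error $P\varepsilon^{(2)}+(I_n-P)X^{(2)}v_\perp$. Hence $\risk(X^{(2)})\le Cn^{1/3}\log p$. This estimator uses $S$, which is allowed because it only serves to bound the minimax risk of a fixed design.

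\emph{Step 6: the sign is recovered.} Complete $z$ into a batch of $t=2n$ rows $(a_2\theta+g_i)'X^{(2)}$, where $g_1=g$ and the $g_i$ are independent standard Gaussian vectors. Let $\Gamma$ be the matrix with rows $g_i'$. Estimating $\theta'X^{(2)}\beta$ by $\theta'y$, we get
\[
\E\risk(Z)\le2\,\E\|\Gamma\|_{op}^2\,\risk(X^{(2)})+2t\,a_2^2\|\theta\|_2^2\le Ct\,n^{1/3}\log p .
\]
By \eqref{eq:gain} and exchangeability of the rows,
\[
\E\big(f(X,R,Y,z)-z\beta^*\big)^2\le CGn^{1/3}\log p=o(n).
\]
On the other hand, $\zeta z\beta^*=a_1a_2\|\theta\|_2^2+a_1g'\theta$. The first term is at least $\sqrt n/4$, and the second is centered with variance at most $2k=o(n)$. It follows that $\mathbb P_{H_1}(\Psi=1)\to1$. Together with Step 3, this contradicts Hypothesis NS.
\end{proof}

\end{document}
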